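# About the Maximum Likelihood Estimator on unbounded nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé's analysis of the discretized Maximum Likelihood Estimator (MLE) requires a finite net. On non-compact models, the classical theory requires a condition on the tails. We ask whether either restriction is needed when the model is generated by a group. For the translations of an arbitrary density, we bound the error of the MLE on an infinite grid in terms of the minimax error. We deduce the sharp condition on the Hellinger modulus of continuity under which a grid gives a consistent estimator. We also show that finite Fisher information alone makes the classical MLE on the real line asymptotically efficient. Finally, we characterize the locally compact groups on which the MLE needs no tail condition. They include all unimodular groups and some others, but not the location-scale group.

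## 1 Introduction

We observe i.i.d. variables $X_1,\dots,X_n$ with density $p_{\theta^\star}$ in a family $\{p_\theta,\ \theta\in\Theta\}$. We estimate $\theta^\star$ by maximizing the likelihood $L(\theta)=\prod_{i=1}^np_\theta(X_i)$ over a subset $S$ of $\Theta$. The choice $S=\Theta$ gives the classical MLE. Birgé (2018) studies the case of a finite net, where it is enough to bound the probability that each wrong point wins and to add up these bounds.

Several of his examples are translation models, $p_\theta=p(\cdot-\theta)$. He treats the Gaussian and Cauchy cases on bounded parameter sets, with constants that depend on the diameter. He treats the uniform case on the whole line, because there the likelihood vanishes outside a bounded set. He also points out that the classical MLE does not exist when $p$ is unbounded. These examples suggest a question.

*What happens if $p$ is arbitrary and the likelihood is maximized over the whole grid $\delta\mathbb Z^k$? More generally, can the invariance of a model replace its compactness?*

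Adding up the bounds is no longer possible, since the series may diverge for every $n$. We nevertheless obtain the following answers.

- For every $p$, $n$ and $\delta$, the error of the MLE on $\delta\mathbb Z^k$ is bounded in terms of the minimax error. The bound counts only the grid points that lie in a single ball (Theorem 1).
- A suitable grid gives a consistent MLE as soon as $h^2(p,p_u)=o(1/\log(1/|u|))$, where $h$ is the Hellinger distance. With $O$ in place of $o$, it can happen that no sequence of nets does (Theorem 2).
- Finite Fisher information suffices for asymptotic efficiency of the discretized MLE on $\mathbb R^k$, and of the classical MLE on $\mathbb R$ (Theorem 3).
- A simple property of a locally compact group decides whether the MLE is consistent in all its models that admit upper approximations (Theorem 4).

The common idea is that, in an invariant model, a sum over the wrong parameters can be exchanged for a sum over the true one.

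## 2 Translation models and the classical conditions

### 2.1 Notation

Densities are finite Borel functions, taken with respect to a measure $\mu$. In Sections 2 and 3, $\mu$ is the Lebesgue measure on $\mathbb R^k$, $|\cdot|$ is the sup norm and $p_\theta=p(\cdot-\theta)$. We write $\mathbb P_\theta$ when the true parameter is $\theta$. The letter $C$ denotes constants that may depend on the model and change from line to line, but never depend on $n$.

An MLE $\widehat\theta$ need not exist or be unique. In upper bounds, $\{|\widehat\theta-\theta|>r\}$ denotes the event that either there is no maximizer or some maximizer is at distance more than $r$ from $\theta$.

Let $\rho(p,q)=\int\sqrt{pq}\,d\mu$, $h^2=1-\rho$ and $\chi^2(p,q)=\int(p^2/q)\,d\mu-1$. The last quantity is infinite unless $p\cdot\mu\ll q\cdot\mu$. For every event $F$,
$$
\mathbb P_\theta[F]\le\mathbb P_s[F]+\sqrt{2n}\,h(p_\theta,p_s)
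\quad\text{and}\quad
\mathbb P_\theta[F]\le\left[1+\chi^2(p_\theta,p_s)\right]^{n/2}\sqrt{\mathbb P_s[F]}.\tag{1}
$$
The first inequality holds because the total variation distance between the laws of the two samples is at most $\sqrt{1-\rho^{2n}}$. The second is the Cauchy–Schwarz inequality, and is void if $\chi^2=\infty$.

Since $L(\theta)$ is the density of the sample under $\mathbb P_\theta$, every event $A$ and every statistic $\Lambda\ge0$ satisfy
$$
\mathbb P_\theta\left[A\cap\{\Lambda\ge L(\theta)\}\right]\le\int_A\Lambda\,d\mu^{\otimes n}.\tag{2}
$$

### 2.2 About the conditions at infinity

Remote values of the parameter are usually excluded in one of the following ways. Take $\theta^\star=0$.

**(a)** On a discrete set $S$, the argument of Birgé (2018, Section 3) applies if $\sum_{s\in S}\rho^m(p,p_s)<\infty$ for some $m$.

**(b)** Ibragimov and Has'minskii (1981) assume that $\rho(p,p_\theta)=O(|\theta|^{-\gamma})$ for some $\gamma>0$.

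**(c)** The method of Wald (1949), as extended by Kiefer and Wolfowitz (1956) and Perlman (1972), requires that for some $m$ and $R$,
$$
\mathbb E_0\left[\log^+\sup_{|\theta|>R}\prod_{i=1}^m\frac{p_\theta(X_i)}{p(X_i)}\right]<\infty .
$$
See also Pitman (1979), and Huber (1967) for a weighted variant.

Finite Fisher information implies none of (a), (b) and (c).

**Example 1.** Let $f(x)=\cos^2(\pi x/2)\mathbb 1_{[-1,1]}(x)$, $M_j=\exp(2^{j^2})$ and
$$
p(x)=\sum_{j\ge1}2^{-j-1}\left[f(x-2M_j)+\frac1{M_j}f\left(\frac{x-2M_j}{M_j}\right)\right].
$$
By convexity, the Fisher information of $p$ is at most that of $f$, namely $\pi^2$. The interval $I_j=2M_j+[M_j/4,M_j/2]$ has probability at least $2^{-j-4}$. For $0\le\theta\le M_j/4$ we have $p_\theta\ge p$ on $I_j$, hence $\rho(p,p_\theta)\ge2^{-j-4}$. This rules out (b), and also (a) on every grid.

If $X_1,\dots,X_m$ all fall in $I_j$, the likelihood ratio at $\theta=X_1-2M_j$ is at least $M_j$. The expectation in (c) is therefore at least $2^{j^2-(j+4)m}$ for all large $j$, so it is infinite.

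Other estimators are known to need no tail condition. Stone (1974) constructs efficient equivariant estimators for arbitrary $p$. Gupta, Lee, Price and Valiant (2023) obtain minimax guarantees for variants of the MLE. Under shape restrictions, one can use the $\rho$-estimators of Baraud, Birgé and Sart (2017) or the tournament of Compton and Valiant (2025). For the MLE itself, Wang and Gao (2026) prove sharp finite-sample bounds when $p$ is symmetric and log-concave, a case in which concavity excludes remote maxima. We know of no earlier result on the unmodified likelihood that allows arbitrary tails and shapes.

Our tools have classical sources. The use of a test together with a change of measure such as (2) goes back to Schwartz (1965). Averaging over large cubes is the device of Girshick and Savage (1951). The exchange of summations is a form of the mass-transport principle, for which see Benjamini, Lyons, Peres and Schramm (1999). It is also classical that the MLE in a discrete translation model is the best equivariant estimator for the 0–1 loss.

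## 3 The MLE on an infinite grid

### 3.1 A comparison with the best estimator

Define the minimax probability of an error larger than $r$ by
$$
\varepsilon_n(r)=\inf_T\sup_{\theta\in\mathbb R^k}\mathbb P_\theta\left[|T-\theta|>r\right],
$$
where $T$ runs over all estimators.

**Theorem 1.** *Let $p$ be any density on $\mathbb R^k$, let $\delta,r,R>0$ and set*
$$
\beta=\varepsilon_n(r)+\left[1+(1+2r/\delta)^k\right]\varepsilon_n(R).
$$
*Let $\theta^\star\in\mathbb R^k$ and let $\theta$ be a point of $\delta\mathbb Z^k$ with $|\theta-\theta^\star|\le\delta/2$. Then the MLE on $\delta\mathbb Z^k$ satisfies*
$$
\mathbb P_{\theta^\star}\left[|\widehat\theta-\theta|>2R\right]\le\min\left\{\beta+\sqrt{2n}\,h(p_{\theta^\star},p_\theta),\ \left[1+\chi^2(p_{\theta^\star},p_\theta)\right]^{n/2}\sqrt\beta\right\}.
$$

*Proof.* Let $S=\delta\mathbb Z^k$. By (1), it is enough to prove that
$$
\mathbb P_\theta\left[\exists s\in S:\ |s-\theta|>2R,\ L(s)\ge L(\theta)\right]\le\beta.\tag{3}
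$$
Indeed, outside this event the maximization reduces to the finitely many grid points within $2R$ of $\theta$.

Fix $\beta_1>\varepsilon_n(r)$ and $\beta_2>\varepsilon_n(R)$. Choose estimators $T_1$ and $T_2$ whose maximal error probabilities, at radii $r$ and $R$ respectively, are at most $\beta_1$ and $\beta_2$. For $t\in S$ and $M>0$, set
$$
A_t=\{|T_1-t|\le r,\ |T_2-t|\le R\},\qquad
\pi_M=\mathbb P_t\left[\exists s\in S:\ 2R<|s-t|\le M,\ L(s)\ge L(t)\right].
$$
By invariance, $\pi_M$ does not depend on $t\in S$. By (2),
$$
\pi_M\le\beta_1+\beta_2+\sum_{s\in S,\ 2R<|s-t|\le M}\mathbb P_s[A_t].\tag{4}
$$

We now fix $s$ and sum over $t$. If $|s-t|>2R$, then $A_t\subset\{|T_2-s|>R\}$. Moreover, because of the condition on $T_1$, a sample belongs to at most $(1+2r/\delta)^k$ of the events $A_t$. Hence
$$
\sum_{t\in S,\ |s-t|>2R}\mathbb P_s[A_t]\le(1+2r/\delta)^k\beta_2\quad\text{for every }s\in S.
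$$
Averaging (4) over $t\in S_N=S\cap[-N,N]^k$ therefore gives
$$
\pi_M\le\beta_1+\beta_2+\frac{\operatorname{Card}S_{N+M}}{\operatorname{Card}S_N}(1+2r/\delta)^k\beta_2 .
$$
Let $N\to\infty$, then $M\to\infty$, and finally $\beta_1\downarrow\varepsilon_n(r)$ and $\beta_2\downarrow\varepsilon_n(R)$. This yields (3). ∎

Thus a bound for any estimator gives a bound for the discretized MLE. Empirical quantiles will be enough for our purposes.

**Lemma 1.** *For every density $p$ on $\mathbb R^k$, there exist $b,r_0>0$ and translation equivariant estimators $T_n$ such that*
$$
\mathbb P_\theta[|T_n-\theta|>r]\le2k\exp[-2nb^2r^2]\quad\text{for }0<r\le r_0 .
$$

*Proof.* We work coordinate by coordinate, with $\theta=0$. The marginal distribution function $F$ is absolutely continuous, so it has a positive derivative at some point $x_0$. Then $|F(x_0\pm r)-F(x_0)|\ge br$ for $r\le r_0$, with suitable $b$ and $r_0$. Let $F_n$ be the empirical distribution function and take $\inf\{x:F_n(x)\ge F(x_0)\}-x_0$ as the estimator. An error larger than $r$ implies that $F_n(x_0+r)<F(x_0)$ or $F_n(x_0-r)\ge F(x_0)$. Hoeffding's inequality concludes the proof. ∎

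With $R=r\le r_0$ in Theorem 1, we obtain
$$
\beta\le6k(1+2r/\delta)^k\exp[-2nb^2r^2].\tag{5}
$$

**Example 2 (Grids that are $\chi^2$-nets).** Suppose that $\chi^2(p_u,p)=O(|u|^2)$ as $u\to0$. This holds in the Gaussian case and whenever $\log p$ is Lipschitz, in particular in the Cauchy case. With $\delta=n^{-1/2}$, Theorem 1 and (5) give, for large $n$,
$$
\mathbb P_{\theta^\star}\left[\sqrt n\,|\widehat\theta-\theta^\star|>2z+1/2\right]\le C(1+2z)^{k/2}e^{-b^2z^2}\quad\text{for }0<z\le r_0\sqrt n .
$$
Since $h^2(p,p_u)\le C\min\{|u|^2,1\}$, integration gives $\mathbb E[h^2(p_{\widehat\theta},p_{\theta^\star})]\le C/n$, where the loss is set to 1 if there is no maximizer. This is the rate obtained in Examples 5 and 6 of Birgé (2018). It now holds on all of $\mathbb R^k$, whatever the tails.

### 3.2 For which densities does a grid work?

The grid must be fine enough for $\sqrt n\,h(p_{\theta^\star},p_\theta)$ to be small. It must also be coarse enough for (5) to be small. The next theorem gives the condition under which these requirements are compatible, and shows that it cannot be relaxed.

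**Theorem 2.**

*(i) Let $p$ be a density on $\mathbb R^k$ such that $h^2(p,p_u)=o(1/\log(1/|u|))$ as $u\to0$. There is a sequence $(\delta_n)$ such that the MLE on $\delta_n\mathbb Z^k$ satisfies*
$$
\sup_{\theta^\star\in\mathbb R^k}\mathbb P_{\theta^\star}\left[|\widehat\theta-\theta^\star|>r\right]\longrightarrow0\quad\text{for every }r>0 .
$$

*(ii) There exist $c>0$ and a positive, Lipschitz, $C^\infty$ density $p$ on $\mathbb R$, with $h^2(p,p_u)=O(1/\log(1/|u|))$, such that for every $n\ge1$ and every nonempty closed set $S\subset\mathbb R$,*
$$
\int_0^3\mathbb P_\theta\left[\text{no maximizer of $L$ on $S$ lies within $1/8$ of $\theta$}\right]d\theta\ge c .
$$

By Fatou's lemma, (ii) implies that, whatever the sequence of nets, the MLE is inconsistent on a set of parameters of positive measure. Part (ii) is proved in Section 5.

*Proof of (i).* Let $\eta(\delta)=\sup_{|u|\le\delta}h(p,p_u)$. By assumption, $n\eta^2(e^{-an})\to0$ for every fixed $a>0$. We can therefore choose $a_n\to0$, with $a_n\ge n^{-1/2}$, such that $n\eta^2(e^{-a_nn})\to0$. For $\delta_n=e^{-a_nn}$, the right-hand side of (5) tends to 0 for every fixed $r\le r_0$. The conclusion follows from Theorem 1. ∎

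**Example 3 (Unbounded densities).** Let $0<\alpha<1$ and let $p$ be any mixture of translates of the density proportional to $|x|^{-\alpha}$ on $[-1,1]$. Then $h^2(p,p_u)\le\frac12\int|p-p_u|\,d\mu\le C|u|^{1-\alpha}$, so the mesh $\delta_n=e^{-\sqrt n}$ gives a uniformly consistent MLE. Such a density can have arbitrarily heavy tails and be unbounded on every interval.

### 3.3 Finite Fisher information

Assume that $\sqrt p$ has a weak gradient in $\mathbb L_2$, and set $I=4\int\nabla\sqrt p\,(\nabla\sqrt p)^\top d\mu$. This matrix is invertible, because a density cannot be constant along a direction. The model is differentiable in quadratic mean, and $h^2(p,p_u)\le\|u\|_I^2/8$, where $\|u\|_I^2=u^\top Iu$. By Theorem 7.2 of van der Vaart (1998), under $\mathbb P_0$ and for each fixed $u$,
$$
\log\frac{L(u/\sqrt n)}{L(0)}=\frac12\|Z_n\|_I^2-\frac12\|u-Z_n\|_I^2+o_{\mathbb P}(1),\tag{6}
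$$
where $Z_n$ converges in distribution to $\mathcal N(0,I^{-1})$.

**Theorem 3.** *Let $p$ have finite Fisher information.*

*(i) There is a sequence $\delta_n=o(n^{-1/2})$ such that, for every $\theta^\star$, the MLE on $\delta_n\mathbb Z^k$ exists with probability tending to 1 and $\sqrt n(\widehat\theta-\theta^\star)$ converges in distribution to $\mathcal N(0,I^{-1})$.*

*(ii) If $k=1$ and $p$ is taken continuous, the classical MLE on $\mathbb R$ exists almost surely and has the same limit distribution. Moreover, for every equivariant estimator $T$ and every $r>0$,*
$$
\mathbb P_{\theta^\star}\left[|\widehat\theta-\theta^\star|>2r\right]\le\mathbb P_0[|T|>r]+2r\sqrt{nI\,\mathbb P_0[|T|>r]}.\tag{7}
$$

On a bounded interval, asymptotic normality under such weak smoothness goes back to Le Cam (1970). The new point in (ii) is (7), which controls the whole line and covers Example 1. For $k\ge2$, finite Fisher information allows $p$ to be unbounded, so the discretization in (i) cannot be dispensed with.

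*Proof.* (i) Fix $c>0$, take $\delta=c/\sqrt n$ and work under $\mathbb P_0$. Apply Theorem 1 and (5) with $r=z/\sqrt n$ and $z$ large. With probability as close to 1 as we wish, and for all large $n$, maximizers exist and all the points $\widehat u=\sqrt n\,\widehat\theta$ lie in a fixed finite subset of $c\mathbb Z^k$. Since $(Z_n)$ is tight, we can enlarge this subset so that, with high probability, it also contains a point within $c/2$ of $Z_n$. The expansion (6) is uniform on a finite set. Hence $\mathbb P_0[|\widehat u-Z_n|>Cc]\to0$, with $C$ depending only on $I$.

By a diagonal argument, this remains true along some sequence $c_n\to0$. This proves the result at 0 for $\delta_n=c_n/\sqrt n$, and by invariance at every grid point. By (1), passing from the nearest grid point to an arbitrary $\theta^\star$ changes probabilities by at most $Cc_n$.

(ii) We may assume that $\theta^\star=0$. The function $p$ is absolutely continuous and tends to 0 at infinity. The same is true of $L$, so a maximizer exists and
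$$
\sup_{|\theta|>2r}L(\theta)\le\int_{|\theta|>2r}D(X_1-\theta,\dots,X_n-\theta)\,d\theta,
\qquad D(x)=\Big|\sum_{i=1}^np'(x_i)\prod_{l\ne i}p(x_l)\Big|.
$$
Apply (2) with $A=\{|T|\le r\}$, and change variables using the equivariance of $T$. We get
$$
\mathbb P_0\Big[|T|\le r,\ \sup_{|\theta|>2r}L(\theta)\ge L(0)\Big]
\le\int D(x)\,\mu\{\theta:|\theta|>2r,\ |T(x)+\theta|\le r\}\,dx
\le2r\int_{|T|>r}D(x)\,dx .
$$
Since $p'=0$ almost everywhere on $\{p=0\}$, the last integral equals $\mathbb E_0\left[\,|\sum_i(p'/p)(X_i)|\,\mathbb 1_{|T|>r}\right]$. The Cauchy–Schwarz inequality gives (7).

By (7) and Lemma 1, the sequence $\sqrt n\,\widehat\theta$ is tight. The continuous process $W_n(u)=[L(u/\sqrt n)/L(0)]^{1/2}$ satisfies $W_n(0)=1$ and
$$
\mathbb E_0\left[(W_n(u)-W_n(v))^2\right]\le2nh^2(p_{u/\sqrt n},p_{v/\sqrt n})\le I(u-v)^2/4 .
$$
By Kolmogorov's tightness criterion and (6), $W_n$ converges in distribution, uniformly on compact sets, to $\exp[I(Z^2-(u-Z)^2)/4]$ with $Z\sim\mathcal N(0,1/I)$. The limit has the unique maximizer $Z$. The argmax theorem (van der Vaart, 1998, Section 5.9) concludes the proof. ∎

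## 4 The MLE on a group

### 4.1 Transformation models and upper approximations

Let $G$ be a locally compact, second countable group with identity $\mathrm{id}$. Let $\lambda$ be a left Haar measure and $\Delta$ the modular function, so that $\lambda(Ag)=\Delta(g)\lambda(A)$. Recall that $\Delta^{-1}\cdot\lambda$ is right invariant, and that $G$ is called unimodular if $\Delta\equiv1$.

Let $G$ act in a Borel way on a Polish space $E$. Let $\mu$ be a $\sigma$-finite measure on $E$ such that $\mu(gA)=J(g)\mu(A)$, where $J$ is a continuous homomorphism into $(0,\infty)$. For a function $f$ on $E$, set
$$
f_\theta(x)=f(\theta^{-1}x)/J(\theta),
$$
so that $(f_u)_\theta=f_{\theta u}$. If $X$ has density $p$, then $\theta X$ has density $p_\theta$. Our model is $\{p_\theta,\ \theta\in G\}$. The parameter is identifiable up to the subgroup $H=\{g:h(p,p_g)=0\}$. Suprema over Borel subsets of $G$ are universally measurable, and we use completed measures.

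**Assumption 1.**

*(i) For some $m\ge1$, there is a Borel map $T:E^m\to G$ such that, for each $g$, $T(gx_1,\dots,gx_m)=gT(x_1,\dots,x_m)$ almost everywhere.*

*(ii) For each $\alpha>0$, there is a Borel function $\overline p$ with $\int\overline p\,d\mu\le1+\alpha$ such that $p_u\le\overline p$ for all $u$ in some neighbourhood of $\mathrm{id}$.*

Part (i) concerns only the action. Part (ii) asks for the upper approximations of Birgé (2018, Section 4.3.2) on one small cell of the model. It says nothing about remote parameters.

Under Assumption 1 the MLE can still fail.

**Example 4 (Location and scale).** Let $p(x)$ be proportional to $1/[(2+|x|)\log^2(2+|x|)]$, and let $G$ consist of the maps $x\mapsto b+ax$ with $a>0$. Since $|(\log p)'(x)|\le C/(2+|x|)$, Assumption 1-(ii) holds with $\overline p=(1+\alpha)p$. Yet for $b=X_1$ and $a\to0$, the likelihood is of order $a^{-1}\log^{-2(n-1)}(1/a)$. It is therefore unbounded for every $n$.

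We shall see that the same $p$ causes no difficulty in the translation model. The obstruction comes from the group.

### 4.2 Which groups need no tail condition?

For a compact symmetric neighbourhood $B$ of $\mathrm{id}$, set
$$
\omega_B(g)=\lambda(B\cap g^{-1}Bg).
$$
This quantity is small when conjugation by $g$ stretches some direction. The following lemma is proved in Section 5.

**Lemma 2.** *Let $B$ and $B'$ be two such neighbourhoods and let $g\in G$.*

*(i) If $D\subset B$ is a Borel set with $DD^{-1}\subset B'\cap g^{-1}B'g$, then $\lambda(D)\le(\max_B\Delta)\,\omega_{B'}(g)$.*

*(ii) $\omega_B(g)\le C\omega_{B'}(g)$, with $C$ independent of $g$.*

*(iii) $\omega_B(g)\,\lambda(Bg^{-1}B)\le\lambda(B^2)^2$.*

**Definition 1.** *The group $G$ is balanced if $\sup_{g\in G}\Delta(g)\,\omega_B(g)^\kappa<\infty$ for some $\kappa\ge0$.*

By Lemma 2-(ii), this does not depend on $B$. Unimodular groups are balanced, with $\kappa=0$. We call $S\subset G$ a *net* if $G=SK$ for some compact set $K$. In particular, $G$ itself is a net.

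**Theorem 4.**

*(i) Let $G$ be balanced and let Assumption 1 hold. For every open set $V\supset H$, there exist $c,C>0$ such that, for all $n$ and all $\theta^\star\in G$,*
$$
\mathbb P_{\theta^\star}\left[\sup_{\theta\notin\theta^\star V}L(\theta)\ge e^{-cn}L(\theta^\star)\right]\le Ce^{-cn}.\tag{8}
$$

*(ii) If $G$ is not balanced, there is a positive continuous density $p$ on $E=G$, with $\mu=\lambda$, which satisfies Assumption 1 and whose likelihood is unbounded on every net, for every $n$ and every sample.*

In case (i), the Borel–Cantelli lemma shows that any estimator whose likelihood is at least a fixed fraction of the supremum is strongly consistent modulo $H$. Part (ii) is proved in Section 5.

*Proof of (i).* By invariance we may take $\theta^\star=\mathrm{id}$. We may also assume that $n$ is large.

*Step 1: compact sets.* This step is Wald's argument. Let $\theta\notin V$, so that $\rho(p,p_\theta)<1$. Choose $\alpha$ such that $\tau=\rho(p,p_\theta)+\sqrt\alpha<1$, and let $\overline p$ be given by Assumption 1-(ii). Since $\sqrt{\overline p_\theta}\le\sqrt{p_\theta}+\sqrt{\overline p_\theta-p_\theta}$, we have $\int\sqrt{p\,\overline p_\theta}\,d\mu\le\tau$. Markov's inequality gives
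$$
\mathbb P_{\mathrm{id}}\Big[\prod_{i=1}^n\overline p_\theta(X_i)\ge\tau^nL(\mathrm{id})\Big]\le\tau^{n/2}.
$$
The product dominates $L$ on a neighbourhood of $\theta$. By a finite covering, (8) holds when the supremum is restricted to $K'\setminus V$, for any compact set $K'$.

*Step 2: replacing the supremum by an integral.* Choose a function $\overline p$ with $\int\overline p\,d\mu\le2$, and a compact symmetric neighbourhood $U$ of $\mathrm{id}$ such that $p_v\le\overline p$ for $v\in U^2$. Split the first observations into $l=\lfloor n/m\rfloor$ blocks $Y_1,\dots,Y_l\in E^m$. Set
$$
F_s(y)=\frac1{\lambda(U)}\int_U\prod_{i=1}^m\overline p_{su}(y_i)\,d\lambda(u),
\qquad
\overline L(s)=\prod_{j=1}^lF_s(Y_j)\prod_{i>lm}\overline p_s(X_i).
$$
If $s\in\theta U$ and $u\in U$, then $\theta\in suU^2$, hence $p_\theta\le\overline p_{su}$. It follows that $L(\theta)\le\overline L(s)$ for all $s\in\theta U$. Averaging over such $s$, we get for every compact set $K$
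$$
\sup_{\theta\notin KU}L(\theta)\le\Lambda:=\frac1{\lambda(U)}\int_{G\setminus K}\overline L(s)\,d\lambda(s).\tag{9}
$$

Choose a compact symmetric set $B\supset U$ with $\mathbb P_{\mathrm{id}}[T(Y_1)\notin B]\le1/16$. Let $A$ be the event that $T(Y_j)\in B$ for at least $l'=\lceil l/2\rceil$ blocks. Summing over the possible sets of blocks gives
$$
\mathbb P_{\mathrm{id}}[A^c]\le2^l16^{-l/2}=2^{-l}
\quad\text{and}\quad
\int_A\overline L(s)\,d\mu^{\otimes n}\le4^n\phi(s)^{l'},\tag{10}
$$
where $\phi(s)=\int_{T\in B}F_s\,d\mu^{\otimes m}$.

*Step 3: a power of $\phi$ is integrable.* Let $\nu$ be the image of the finite measure $(\overline p\cdot\mu)^{\otimes m}$ under $T$. By equivariance,
$$
\phi(s)=\frac1{\lambda(U)}\int_G\int_U\mathbb 1\{sut\in B\}\,d\lambda(u)\,d\nu(t).
$$
This formula has three consequences.

- Since $\nu$ is tight, $\phi$ tends to 0 at infinity.
- Since $\{s:sut\in B\}$ is a right translate of $B$, Fubini's theorem gives $\int\phi\,\Delta^{-1}d\lambda=\nu(G)\int_B\Delta^{-1}d\lambda<\infty$.
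- For fixed $s$ and $t$, the set $D=\{u\in U:sut\in B\}$ satisfies $DD^{-1}\subset B^2\cap s^{-1}B^2s$. By Lemma 2-(i), $\phi\le C\omega_{B^2}$.

As $G$ is balanced, the last two facts imply that
$$
\int\phi^{\kappa+1}d\lambda\le\Big(\sup_G\phi^\kappa\Delta\Big)\int\phi\,\Delta^{-1}d\lambda<\infty.\tag{11}
$$

*Step 4: conclusion.* Choose $K$ such that $\phi\le16^{-2m}$ outside $K$. Since $2ml'>n-m$, it follows from (11) that $\int_{G\setminus K}\phi^{l'}d\lambda\le C16^{-n}$ as soon as $l'\ge\kappa+1$. By (10), $\int_A\Lambda\,d\mu^{\otimes n}\le C4^{-n}$. Applying (2) to $2^n\Lambda$ and using (9), we obtain
$$
\mathbb P_{\mathrm{id}}\Big[\sup_{\theta\notin KU}L(\theta)\ge2^{-n}L(\mathrm{id})\Big]\le2^{-l}+C2^{-n}.
$$
Step 1 with $K'=KU$ completes the proof. ∎

The theorem applies to the discretized MLE as follows.

**Corollary 1.** *In the setting of Theorem 4-(i), let $S\subset G$ contain a point $s_0$ with $\chi^2(p_{\theta^\star},p_{s_0})\le c/2$. With probability at least $1-(C+1)e^{-cn/2}$, the likelihood has the same maximizers on $S$ as on $S\cap\theta^\star V$.*

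*Proof.* By Markov's inequality, $\mathbb P_{\theta^\star}[L(\theta^\star)\ge e^{cn}L(s_0)]\le e^{-cn}(1+c/2)^n\le e^{-cn/2}$. Outside this event and the one in (8), every $\theta\notin\theta^\star V$ has a smaller likelihood than $s_0$. ∎

The counting condition in Assumption 1-(iii) of Birgé (2018) therefore needs to be checked only on $S\cap\theta^\star V$. The cost is an exponentially small term added to his deviation bound.

### 4.3 How to check the assumptions?

Assumption 1-(i) holds with $m=1$ when $E=G$. It holds with $m=k+1$ for every closed group $G$ of affine maps of $\mathbb R^k$. To see this, let $a(y)$ be the affine map that sends a fixed simplex to the affinely independent points $y$. Let $\sigma$ be a Borel selector for the cosets $Ga$ (Kechris, 1995, Theorem 12.17). Then $T(y)=a(y)\,\sigma(a(y))^{-1}$ is equivariant.

By dominated convergence, Assumption 1-(ii) holds if $u\mapsto p_u(x)$ is continuous at $\mathrm{id}$ for almost all $x$ and $\sup_{u\in U}p_u$ is integrable for one neighbourhood $U$.

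**Example 5 (Unimodular groups).** Theorem 4-(i) applies to translations, rigid motions, volume-preserving affine maps and invertible linear maps. In particular, the classical MLE in a translation model is consistent, at an exponential rate, whenever $p$ is almost everywhere continuous and
$$
\int\sup_{|u|\le1}p(x-u)\,dx<\infty.\tag{12}
$$
On the line, this covers every density of bounded variation. Theorem 2-(ii) with $S=\mathbb R$ shows that (12) cannot be replaced by the assumption that $p$ is positive, smooth and Lipschitz.

**Example 6 (Anisotropic scale).** Let $G$ consist of the maps $g:x\mapsto b+D_ax$, where $b\in\mathbb R^k$, $a>0$ and $D_a=\operatorname{diag}(a^{\gamma_1},\dots,a^{\gamma_k})$, the $\gamma_i$ being not all zero. Then $\Delta(g)=a^{-\sum\gamma_i}$. Conjugation by $g$ maps $(b',a')$ to $(D_ab'+b-D_{a'}b,\,a')$. Integrating first in $b'$, we find
$$
\omega_B(g)\le C\prod_{i=1}^k\min\{1,a^{-\gamma_i}\},
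$$
with a lower bound of the same order when $b=0$.

If the $\gamma_i$ take both signs, then $\omega_B(g)\le C\min\{a,1/a\}^\epsilon$ for some $\epsilon>0$, and $G$ is balanced. Otherwise $\Delta$ tends to infinity along a sequence on which $\omega_B$ stays bounded below, and $G$ is not balanced. A scale parameter is thus harmless exactly when it contracts one direction while stretching another. The exponents $(1,-2)$ give a balanced group that is not unimodular.

## 5 Additional proofs

### Proof of Theorem 2-(ii)

The density will have many narrow peaks, each with a decoy at distance 1 on either side. A coarse net misses the peak and prefers the broad base of a decoy. A fine net finds a still narrower spike on top of the decoy.

*The density.* Let $\psi$ be a $C^\infty$ function with $\mathbb 1_{[-1,1]}\le\psi\le\mathbb 1_{[-2,2]}$. For $j\ge3$, set $N_j=2^j$, $w_j=2^{-N_j}$ and $M_j=w_j^{-4}$. Note that $w_{j+1}=w_j^2$. Define
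$$
g_j(x)=\frac1{w_j}\psi\Big(\frac x{w_j}\Big)+\frac1{N_j}\left[\psi\big(4(x-1)\big)+\frac1{w_j}\psi\Big(\frac{x-1}{6w_j}\Big)+\frac1{w_j^2}\psi\Big(\frac{x-1}{4w_j^2}\Big)\right],
$$
$$
q(x)=\frac1{1+x^2}+\sum_{j\ge3}\frac1{N_jM_j}\sum_{m=M_j+1}^{2M_j}g_j(x-2m),\qquad p=\frac q{\int q\,d\mu}.
$$
The support of $g_j$ lies in $[-2w_j,2w_j]\cup[1/2,3/2]$, so the terms of the double sum have disjoint supports. We have $\int g_j\le C$, $g_j\le Cw_j^{-2}$, $|g_j'|\le Cw_j^{-4}$ and $\int|g_j'|\le Cw_j^{-2}$. Hence $p$ is a positive, bounded, Lipschitz, $C^\infty$ density, and
$$
h^2(p,p_u)\le\frac12\int|p-p_u|\,d\mu\le C|u|+C\sum_{j\ge3}\frac{\min\{1,|u|w_j^{-2}\}}{N_j}.
$$
The terms with $w_j^2\ge\sqrt{|u|}$ contribute $O(\sqrt{|u|})$. The others have $N_j>\frac14\log_2(1/|u|)$ and contribute $O(1/\log(1/|u|))$. This gives the required modulus.

*Likelihood ratios.* Let
$$
A_j=\bigcup_{m=M_j+2}^{2M_j}[2m-2w_j,\,2m+2w_j].
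$$
There are constants $c_1,c_2>0$ such that $c_1/N_j\le\int_{A_j}p\,d\mu\le c_2/N_j$.

We shall compare a parameter $\theta+v$ close to the truth $\theta$ with a parameter $\theta+\sigma+v'$, where $\sigma=\pm1$ and $|v|,|v'|\le1/8$. Set
$$
\ell(x)=\log\frac{q(x-\sigma-v')}{q(x-v)},
$$
so that their log-likelihood ratio is $\sum_i\ell(X_i-\theta)$. For $x=2m+\xi\in A_j$, with $|\xi|\le2w_j$, the definition of $q$ gives
$$
q(x-v)\le\frac1{M_j^2}+\frac{\mathbb 1\{|v|\le4w_j\}}{N_jM_jw_j},
$$
$$
q(x-\sigma-v')\ge\frac1{N_j^2M_j}\left[1+\frac{\mathbb 1\{|v'|\le4w_j\}}{w_j}+\frac{\mathbb 1\{|\xi-v'|\le4w_j^2\}}{w_j^2}\right].
$$
Consequently, on $A_j$,
$$
\ell(x)\ge-\log N_j\quad\text{if }|v|>4w_j\text{ or }|v'|\le4w_j,\tag{13}
$$
$$
\ell(x)\ge\log\frac{2^{N_j}}{2N_j}\ge\frac{N_j}4\quad\text{if }|v|>4w_j\text{ or }|\xi-v'|\le4w_j^2.\tag{14}
$$
Since $(1+x^2)^{-1}\le q(x)\le C$, we also have $\ell(x)\ge-\log[C_0(1+x^2)]$ for all $x$, with some constant $C_0\ge1$.

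Define $\gamma(x)=\log N_j$ on $A_j$ and $\gamma(x)=\log[C_0(1+x^2)]$ outside $\bigcup_jA_j$. Outside $A_j$, the $j$-th term of $q$ has mass $O(N_j^{-2})$, and $\gamma=O(N_j)$ on its support. It follows that $\Gamma=\int\gamma\,p\,d\mu$ is finite.

*Two events.* Let $C_1=\max\{16\Gamma,8c_2,8\}$. Given $n$, choose $j\ge3$ such that $C_1n\le N_j\le2C_1n$. We call the variables $X_i-\theta$ the errors; their distribution does not depend on $\theta$. For $a\in\{j,j+1\}$, let $\Omega_a$ be the event that

- one error lies in $A_a$, and
- the other $n-1$ errors lie outside $\bigcup_{i\ge j}A_i$, and their values of $\gamma$ sum to less than $N_j/4$.

By the union bound and Markov's inequality, $n-1$ given errors meet the second requirement with probability at least $1-2nc_2/N_j-4n\Gamma/N_j\ge1/2$. The $n$ choices of the exceptional error give disjoint events, so
$$
\mathbb P[\Omega_a]\ge\frac{nc_1}{2N_a}\ge c_3:=\frac{c_1}{8C_1}.
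$$

Let $\pi(\theta)$ be the probability in the statement of the theorem. Let $d(y)$ be the distance from $y$ to $S$, and set $F=\{y\in[0,1]:d(y)>4w_{j+1}\}$.

*Where the net is coarse.* Let $y\in F$. Let $\theta$ be whichever of $y$ and $y+1$ is farther from $S$, and let $\theta+\sigma$ be the other one. If $d(\theta)>1/8$, then $\pi(\theta)=1$. Otherwise $S$ contains a point $s'=\theta+\sigma+v'$ with $|v'|\le d(\theta)\le1/8$.

Any $s=\theta+v\in S$ with $|v|\le1/8$ satisfies $|v|\ge|v'|$ and $|v|>4w_{j+1}$. The first inequality makes (13) applicable on every $A_i$. The second makes (14) applicable on $A_{j+1}$. Thus $L(s')>L(s)$ on $\Omega_{j+1}$ for all such $s$. In both cases $\pi(y)+\pi(y+1)\ge c_3$, hence
$$
\int_0^3\pi(\theta)\,d\theta\ge c_3\,\mu(F).\tag{15}
$$

*Where the net is fine.* Fix errors in $\Omega_j$ and write the exceptional one as $2m+\xi$. Suppose that $\theta-1+\xi\in[0,1]\setminus F$. Then $S$ contains a point $s'=\theta-1+v'$ with $|\xi-v'|\le4w_{j+1}=4w_j^2$, and in particular $|v'|\le4w_j$.

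Now (14) applies on $A_j$ and (13) applies on every $A_i$ with $i<j$, whatever $v$. Hence $L(s')>L(\theta+v)$ for all $|v|\le1/8$. For the given errors, these values of $\theta$ form a subset of $[0,3]$ of measure $1-\mu(F)$. By Fubini's theorem,
$$
\int_0^3\pi(\theta)\,d\theta\ge c_3\,[1-\mu(F)].
$$
Together with (15), this proves the result with $c=c_3/2$. ∎

### Proof of Lemma 2

(i) If $u_0\in D$, then $D\subset(B'\cap g^{-1}B'g)u_0$. This set has measure $\Delta(u_0)\omega_{B'}(g)$.

(ii) Choose a compact symmetric neighbourhood $W$ of $\mathrm{id}$ with $W^2\subset B'$, and cover $B$ by $Wx_1,\dots,Wx_N$. Then $B\cap g^{-1}Bg$ is covered by the $N^2$ sets $B\cap Wx_i\cap g^{-1}Wx_jg$. Part (i) applies to each of them.

(iii) The function $f(z)=\lambda\{a\in B^2:z\in ag^{-1}B^2\}$ has integral $\lambda(B^2)^2$. Let $z=b_1g^{-1}b_2$ with $b_1,b_2\in B$. For $u\in B\cap g^{-1}Bg$, the point $a=b_1u$ lies in $B^2$ and satisfies $ga^{-1}z=gu^{-1}g^{-1}b_2\in B^2$. Hence $f\ge\omega_B(g)$ on $Bg^{-1}B$. ∎

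### Proof of Theorem 4-(ii)

Let $B_1\subset B_2\subset\cdots$ be compact symmetric neighbourhoods of $\mathrm{id}$ such that every compact set lies in one of them. Write $\omega=\omega_{B_1}$. Choose $a_j>0$ with
$$
\sum_ja_j\left[\lambda(B_j^2)+\lambda(B_j^4)^2\right]<1 .
$$
In particular, $a_j\omega\le1$. Since $G$ is not balanced, we can then choose $g_j$ such that
$$
a_j\Delta(g_j)\,[a_j\omega(g_j)]^j\ge j.\tag{16}
$$
We have $\Delta(g_j)\lambda(B_j^2g_j^{-1})=\lambda(B_j^2)$. By Lemma 2-(iii) applied to $B_j^2$, we also have $\omega(g_j)\lambda(B_j^2g_j^{-1}B_j)\le\lambda(B_j^4)^2$. There is therefore a positive density $q$ such that, almost everywhere,
$$
q\ge\sum_ja_j\left[\Delta(g_j)\mathbb 1_{B_j^2g_j^{-1}}+\omega(g_j)\mathbb 1_{B_j^2g_j^{-1}B_j}\right].
$$

Let $f$ be a continuous density supported in $B_1$, and set
$$
p(x)=(f*q)(x)=\int f(u)\,q(u^{-1}x)\,d\lambda(u).
$$
This density is positive and continuous. For $v$ in a neighbourhood $U$ of $\mathrm{id}$, we have $p_v=f_v*q\le(\sup_{v\in U}f_v)*q$. By uniform continuity of $f$, the integral of the right-hand side tends to 1 as $U$ shrinks. Assumption 1 thus holds, with $m=1$ and $T(x)=x$. Moreover,
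$$
p\ge a_j\Delta(g_j)\ \text{ on }B_jg_j^{-1}
\qquad\text{and}\qquad
p\ge a_j\omega(g_j)\ \text{ on }B_jg_j^{-1}B_j .
$$

Let $x_1,\dots,x_n$ be any sample and let $G=SK$ with $K$ compact. For all large $j\ge n$, the set $B_j$ contains $K$ and all the points $x_1^{-1}x_i$. Choose $s\in S$ such that $x_1g_j\in sK$. Then $s^{-1}x_1\in B_jg_j^{-1}$, and $s^{-1}x_i\in B_jg_j^{-1}B_j$ for all $i$. By (16),
$$
L(s)=\prod_{i=1}^np(s^{-1}x_i)\ge a_j\Delta(g_j)\,[a_j\omega(g_j)]^{n-1}\ge j .
$$
Since $j$ is arbitrarily large, $L$ is unbounded on $S$. ∎
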